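# Near-Minimax Regret of Dynamic Channel Allocation with Cascading Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—In dynamic channel allocation, a controller splits at most $K$ of $L$ independent on/off channels into disjoint lists for $n$ users. Each user senses its list up to the first available channel, and the availability probabilities must be learned. The best known regret bound over $T$ rounds is about $\sqrt{nLT}$. We ask how much of this pays for selecting channels and how much for dividing them among users. For $n\ge2$ and $K\ge2n$, we prove that the minimax regret is
$$n\sqrt T+(1-K/L)\min\{nT,\sqrt{nLT}\}$$
up to factors polylogarithmic in $nT$. In particular, when all channels can be allocated, the regret bound does not depend on their number, even logarithmically. We also determine the rate when all availabilities are at most $\varepsilon$ and $K\ge2n/\varepsilon$. The cost of dividing is then successively linear, flat, linear and square-root in $T$. Our algorithm uses an exact offline oracle. With the same oracle and three users, VA-CUCB can have linear regret at horizon $\Theta(L\log L)$.

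## I. INTRODUCTION

Dynamic channel allocation is one of the network applications that Liu et al. [1] model as a probabilistic maximum coverage bandit with general feedback. A controller gives each user a private list of channels. The user earns one unit of reward if some listed channel is available, and it reveals only the channels it sensed before stopping. The VA-CUCB algorithm of [1] learns from this cascading feedback. Its gap-dependent bound converts to worst-case regret $\min\{nT,\sqrt{nLT}\}$, up to logarithms.

### A. Selecting Channels versus Dividing Them

The controller makes two decisions: it *selects* $K$ channels, and it *divides* them among the users. Existing analyses charge for both together. The second decision is absent from single-user cascading bandits, and it remains when $K=L$. There are then still $L$ unknown parameters and $n^L$ partitions. Does learning a good partition become harder as $L$ grows?

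We show that it does not. A good partition nearly equalizes the users' failure probabilities, so a weak channel has almost the same marginal value in every list. Most of its estimation error therefore cancels when two good partitions are compared. Per-channel exploration bonuses lose this advantage, because they all have the same sign.

### B. Our Contributions

**(1) Algorithm Design:** We give an algorithm that places strong channels individually and weak channels in contiguous blocks. It rotates the lists to sample every channel, and it reduces selection to division through randomized virtual channels.

**(2) Theoretical Analysis:** For $n\ge2$ users, independent channels with availabilities at most $\varepsilon$, and $2n/\varepsilon\le K\le L$, we determine the minimax regret at every horizon up to a factor polylogarithmic in $nT$. For $\varepsilon=1$, $K=L$ and $T\ge L/n$, this improves the known bound by about $\sqrt{L/n}$.

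**(3) Separation from VA-CUCB:** We prove that no sharper analysis of VA-CUCB can give this improvement.

## II. SYSTEM MODEL

There are $n\ge2$ users and $L$ channels. Channel $i$ is available with unknown probability $\mu_i$, independently across channels and rounds. An *allocation* $P=(S_1,\dots,S_n)$ consists of disjoint ordered lists with at most $K$ channels in total. After choosing $P$, the controller observes each list up to and including its first available channel, or the whole list if none is available.

The expected reward is $n-C(P;\mu)$, where the *cost* is
$$C(P;\mu)=\sum_{j=1}^nF(S_j;\mu),\qquad F(S;\mu)=\prod_{i\in S}(1-\mu_i).$$
Let $\Phi(\mu)=\min_PC(P;\mu)$. The regret of an algorithm is $\mathbb E\sum_{t\le T}[C(P_t;\mu)-\Phi(\mu)]$. The minimax regret $R^*$ is the infimum over algorithms of the worst regret over $\mu\in[0,\varepsilon]^L$. The algorithm knows $T$ and $\varepsilon$. Taking $\varepsilon=1$ imposes no restriction on $\mu$.

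A channel of availability $y$ has *weight* $-\ln(1-y)$. The *load* of a list is its total weight, so $F=e^{-\text{load}}$. For any vector $y$ we write $y(S)=\sum_{i\in S}y_i$.

We assume an oracle that minimizes $C(\cdot\,;y)$ for a given $y$. This problem is NP-hard [2]. The greedy rule, described as exact in [1], is only approximate: on Graham's weights $3,3,2,2,2$ with two users [13], it gives loads $7,5$ instead of $6,6$. Section IV-C treats approximate oracles.

Throughout, $\ell=\lceil c_0\ln(2nT)\rceil$ for a large absolute constant $c_0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The symbol $\tilde O$ hides **only powers of $\ell$**.

## III. ALGORITHM DESIGN

We call a partition *balanced* for $y\in[0,1)^K$ if its *level* $z=\max_jF(S_j;y)$ satisfies
$$(1-y_i)z\le F(S_j;y)\le z\qquad\text{for all }j\text{ and }i\in S_j.\tag{1}$$
Lemma 1 shows that an optimal partition can be taken to be balanced.

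The first routine turns samples into a partition. Its last step prevents overfitting to the many weak channels.

**Algorithm 1: CUT.** The input is two batches of $N$ samples from each of $K$ channels.

1. Call a channel *heavy* if its frequency in the first batch is at least $\tau=N^{-1/3}$, and *light* otherwise.
2. Let $\hat p_i$ be the number of successes of channel $i$ in the second batch, divided by $N+1$. Compute a balanced optimal partition $\hat P$ for $\hat p$.
3. Consider the users who hold light channels in $\hat P$. Let $b_1,\dots,b_r$ be the estimated weights of their light parts.
4. Arrange the light channels in index order. For each $s<r$, cut after the shortest prefix of estimated weight at least $b_1+\dots+b_s$. Give the resulting $r$ intervals to these users in order. Keep the heavy channels in place and return the partition $Q$.

The second routine collects the samples. Rotating a list does not change its cost.

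**Algorithm 2: BALANCE.** The input is $K$ channels, all of which are allocated. Put $N_s=2^s\ell^3$.

1. Work in epochs $s=0,1,\dots$, with one partition per epoch. Each user scans its list cyclically, starting each round just after the last channel it sensed. Epoch $s$ ends when every channel has been sensed $2N_s$ times in it.
2. In epoch $0$, assign each channel to an independent uniformly random user. If the first $2N_0$ samples of all channels contain more than $4n\ell N_0$ successes in total, keep this partition forever.
3. Otherwise, in epoch $s\ge1$, play the output of CUT on the first $2N_{s-1}$ samples of each channel from epoch $s-1$.

For selection we use *virtual channels*. A virtual channel is a group of real channels, represented in each round by a fresh uniformly random member. It behaves as one channel whose availability is the group mean.

**Algorithm 3: SELECT.**

If $T\le L/n$ or $K=L$, draw $K$ channels uniformly at random. When $T\le1/\varepsilon$, play one uniformly random partition of them throughout. When $T>1/\varepsilon$, run BALANCE on them.

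Otherwise, start with active set $A=[L]$ and safe set $A^+=\emptyset$. For phases $s=0,1,\dots$, put $U_s=2^s\ell$ and do the following.

1. Split $A\setminus A^+$ into $k=K-|A^+|$ groups whose sizes differ by at most one. Make each safe channel a group by itself.
2. Run a fresh copy of BALANCE on these $K$ virtual channels until every active channel has been sensed $U_s$ times.
3. Let $\hat x_i$ be the square root of the frequency of channel $i$ in its first $U_s$ samples of the phase. Let $\theta$ be the $K$-th largest $\hat x_i$, and let $\rho_s=2\sqrt{\ell/U_s}$.
4. Delete from $A$ every $i$ with $\hat x_i<\theta-2\rho_s$. Set $A^+=\{i\in A:\hat x_i>\theta+2\rho_s\}$.

## IV. THEORETICAL ANALYSIS

### A. Main Result

Define
$$\psi_\varepsilon(T)=\min\{\varepsilon T,1\}+\min\{\varepsilon^2T,\sqrt{\varepsilon T}\}.$$

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon\le1$, $2n/\varepsilon\le K\le L$ and $T\ge1$. Put*
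$$\mathcal R=n\,\psi_\varepsilon(T)+\Big(1-\frac KL\Big)\min\{nT,\sqrt{nLT}\}.$$
*Then $R^*\gtrsim\mathcal R$, and SELECT with an exact oracle has regret $\tilde O(\mathcal R)$ for every $\mu\in[0,\varepsilon]^L$.*

Since $\psi_1(T)\asymp\sqrt T$, the case $\varepsilon=1$ gives the formula in the abstract.

**Theorem 2.** *Let $n=3$ and $K=L$. For all large $L$, there are an instance and a horizon $T=\Theta(L\log L)$ at which VA-CUCB has regret $\Omega(T)$, for every exact oracle that allocates all channels.*

On these instances SELECT has regret $\tilde O(\sqrt T)$.

### B. Analysis

Theorem 1 follows from five lemmas, which are proved in Section VIII. The first describes optimal partitions.

**Lemma 1 (Balance).** *Every $y\in[0,1)^K$ has a balanced optimal partition. In any balanced partition, loads differ by at most the largest weight, and $y(S_j)\le1+W/n$ for every $j$, where $W$ is the total weight.*

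The next lemma is the main step. By (1), the marginal value of channel $i$ is within $y_i$ of the level. Its estimation error thus enters either through one global sum or multiplied by $y_i$. Put
$$\beta_N=1/N+\min\{\varepsilon^2,\sqrt{\varepsilon/N}\}.$$

**Lemma 2 (Accuracy of CUT).** *Let $\mu\in[0,\varepsilon]^K$, $\sum_i\mu_i\le4n\ell$ and $\ell^3\le N\le T$. With high probability, every list $S$ of $Q$ has $\mu(S)=\tilde O(1)$, and*
$$C(Q;\mu)-\Phi(\mu)=\tilde O(n\beta_N).$$

A list with $\mu(S)=\tilde O(1)$ is traversed in $\tilde O(1)$ rounds. Cascading feedback therefore slows learning by only a polylogarithmic factor.

**Lemma 3 (Division).** *Run BALANCE for at most $T$ rounds on $\mu\in[0,\varepsilon]^K$. With high probability, one of the following holds.*

*(i) Every partition played has cost at most $1/T$.*

*(ii) We have $\sum_i\mu_i\le4n\ell$, and the total excess cost over $\Phi(\mu)$ is $\tilde O(n+n\min\{\varepsilon^2T,\sqrt{\varepsilon T}\})$. Moreover, for every $U\ge1$, only $\tilde O(U)$ rounds pass before every channel has been sensed $U$ times.*

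**Lemma 4 (Selection).** *Under the assumptions of Theorem 1, SELECT has regret $\tilde O(\mathcal R)$.*

**Lemma 5 (Lower bounds).** *Under the same assumptions, $R^*$ is at least an absolute constant times each of*

*(a) $n\min\{\varepsilon^2T,\sqrt{\varepsilon T}\}$;*

*(b) $n\min\{\varepsilon T,1\}$;*

*(c) $(1-K/L)\min\{nT,\sqrt{nLT}\}$.*

### C. Discussions

The known rate is tight when a constant fraction of the channels must be left out. For $\varepsilon=1$, the whole problem costs only $\tilde O(n\sqrt T)$ once $L-K\le\sqrt{nL}$. The lower bounds hold even if every allocated channel is observed. Thus semi-bandit feedback has the same minimax rate as cascading feedback, up to logarithms.

For $\varepsilon=1$, the upper bound also holds for regret against $\alpha$ times the optimal reward, using any $\alpha$-approximate oracle whose output is balanced (Section VIII-C). The greedy rule, which gives channels in decreasing order to a least-loaded user, has balanced output. It yields a polynomial-time version of SELECT.

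## V. APPLICATIONS

### A. Allocating an Entire Band

For $K=L\ge2n$ and arbitrary availabilities, the minimax regret is $n\sqrt T$ up to logarithms. The average regret per user and round falls below $\delta$ after about $\delta^{-2}$ rounds, however many channels there are. The previous bound required about $(L/n)\delta^{-2}$ rounds.

### B. Heavily Occupied Spectrum

Suppose that no channel is available with probability above $\varepsilon$, and that $K=L\ge2n/\varepsilon$. Theorem 1 gives four regimes.

**TABLE I: Minimax regret per user, up to polylogarithmic factors.**

| Horizon | Regret per user |
|---|---|
| $T\le\varepsilon^{-1}$ | $\varepsilon T$ |
| $\varepsilon^{-1}\le T\le\varepsilon^{-2}$ | $1$ |
| $\varepsilon^{-2}\le T\le\varepsilon^{-3}$ | $\varepsilon^2T$ |
| $T\ge\varepsilon^{-3}$ | $\sqrt{\varepsilon T}$ |

The first two rows come from learning to equalize the loads. The last two come from indivisibility. When some lists must be longer than others, the slightly better channels belong on the shorter lists. Recognizing them can take $\varepsilon^{-3}$ rounds.

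## VI. RELATED WORK

The model is from [1], which adapts the multi-player pre-observation model of Zuo et al. [2]. Variance-adaptive bounds for combinatorial bandits appear in [1], [3]–[5], and Hu and Ghuge [8] treat general monotone stochastic problems. These worst-case bounds all grow at least as the square root of the number of unknown variables. Vial et al. [7] prove that $\sqrt{LT}$ is the right rate for a single cascade whose length is well below $L$. Merlis and Mannor [6] prove matching lower bounds for general smooth rewards using specially chosen action sets. Neither result covers the set of all partitions.

Zimmert et al. [9] obtain a factor $L-K$ in regret bounds for linear subset selection. Our selection term is an analogue, but their problem has no division step.

Separating large jobs from small ones is classical in scheduling [10], and second-order rounding losses are exploited in [11]. We use these ideas to control statistical error. The rule for deleting and accepting channels follows standard top-$K$ identification methods, such as [12]. Lemma 5(c) adapts the usual change-of-measure argument [15]. The six weights in Theorem 2 are a known number-partitioning example [14].

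## VII. CONCLUSION

For independent channels, $n\ge2$ and $K\ge2n/\varepsilon$, we determined the minimax regret of dynamic channel allocation up to polylogarithmic factors. The number of channels enters only through the cost of selection. We did not optimize the logarithms. The rates for $K<2n/\varepsilon$ and for correlated channels are left open.

## VIII. APPENDIX

### A. Facts and Definitions

"With high probability" (w.h.p.) means with failure probability at most $(2nT\ell)^{O(1)}e^{-\ell}$. For large $c_0$, all failure events together add $O(1)$ to the regret.

We use Bernstein's inequality in two forms, each failing with probability at most $2e^{-\ell}$. A sum of independent $[0,2]$-valued variables with mean $\lambda$ deviates from $\lambda$ by $O(\sqrt{\lambda\ell}+\ell)$. A frequency $\hat\mu$ of $N$ Bernoulli($\mu$) samples satisfies $|\hat\mu-\mu|\le\sqrt{2\mu\ell/N}+\ell/N$, and hence
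$$|\sqrt{\hat\mu}-\sqrt\mu|\le2\sqrt{\ell/N}.\tag{2}$$

Whether a channel is sensed does not depend on its current state. We may therefore draw in advance an independent sequence of samples for each channel and epoch, and read one entry per sensing. All concentration statements refer to these sequences.

The functions $C(P;\cdot)$ and $\Phi$ are $1$-Lipschitz in the $1$-norm. A uniformly random partition of channels with total availability $m$ has expected cost
$$n\prod_i(1-\mu_i/n)\le ne^{-m/n}.\tag{3}$$

The next lemma avoids a union bound over channels.

**Lemma 6.** *Let $Y_i\sim\mathrm{Bin}(N,\mu_i)$ be independent, with $N\le T$ and $m=\sum_i\mu_i\le4n\ell$. Fix $a_i\in[0,2]$. W.h.p., every interval $I$ of indices satisfies*
$$\Big|\sum_{i\in I}a_i(Y_i-N\mu_i)\Big|\lesssim\sqrt{N\mu(I)\ell}+\ell.$$

*Proof.* Greedily cut the indices into maximal consecutive blocks $B$ that are singletons or satisfy $N\mu(B)\le1$. Two adjacent blocks together have $N\mu>1$, so there are at most $2Nm+1$ blocks. Apply Bernstein's inequality to every union of consecutive blocks. Any interval lies between two such unions, the inner one possibly empty, whose values of $N\mu$ differ by at most $2$. The claim follows because $a_iY_i\ge0$. ∎

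### B. Proof of Lemma 1

Take an optimal partition, and move all channels with $y_i=0$ to a list of failure probability $z$. Moving a channel $i$ from another list $S_j$ to that list would change the cost by
$$y_i\big(F(S_j;y)/(1-y_i)-z\big).$$
This is nonnegative by optimality, which gives (1).

Condition (1) says that deleting any channel from a list leaves at most the minimum load, which is at most $W/n$. The remaining claims follow, since each availability is at most its weight and at most $1$. ∎

### C. Proof of Lemma 2

Put $p=\frac N{N+1}\mu=\mathbb E\hat p$, $m=\sum_i\mu_i$ and $\beta=\beta_N$. Since $\|p-\mu\|_1=\tilde O(n/N)$ and $\mu\le2p$, it suffices to prove both claims for $p$. Fix a balanced optimal partition $P^*$ for $p$, with level $z$. Let $\hat z$ be the level of $\hat P$ for $\hat p$.

**Step 1: Concentration.** Apply Lemma 6 to both batches, noting that singletons are intervals. With $\delta_i=\hat p_i-p_i$,
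$$|\delta_i|\lesssim\sqrt{p_i\ell/N}+\ell/N,\qquad\delta_i^2\lesssim(p_i+\hat p_i)\ell/N.\tag{4}$$
The second bound uses $|\delta_i|\le p_i+\hat p_i$ when $p_i<\ell/N$.

Since $N\ge\ell^3$, we have $\tau\le1/\ell$ and $\ell/N\le\tau/\ell$. For large $c_0$ this gives:

- Every heavy channel has $\mu_i\ge\tau/2$, $\hat p_i\asymp p_i$ and $|\delta_i|\lesssim\sqrt{p_i\ell/N}$.
- Every light channel has $p_i,\hat p_i\le1/2$ and $p_i,\hat p_i\lesssim\sigma$, where $\sigma=\min\{\tau,\varepsilon\}+\ell/N\le2\tau$.

Also $\sigma^2=\tilde O(\beta)$, because $\min\{\tau^2,\varepsilon^2\}\le\tau^{3/2}\varepsilon^{1/2}=\sqrt{\varepsilon/N}$.

For heavy $i$, put $e_i=\delta_i$. For light $i$, let $e_i$ be the error in its weight:
$$e_i=\ln\frac{1-p_i}{1-\hat p_i}=\frac{\delta_i}{1-p_i}+O(\delta_i^2).$$

Condition on the first batch. Let $J$ be any interval of light channels, or the light part of a list of $P^*$. Use $a_i=1/(1-p_i)\in[1,2]$, with Lemma 6 in the first case and Bernstein's inequality in the second. W.h.p., all such $J$ satisfy
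$$\Big|\sum_{i\in J}\frac{\delta_i}{1-p_i}\Big|\lesssim\sqrt{p(J)\ell/N}+\ell/N.$$
Together with (4), this yields
$$1+\hat p(J)\asymp1+p(J),\qquad|e(J)|\lesssim(1+p(J))\sqrt{\ell/N}.\tag{5}$$
Apply (5) to the set of all light channels, and Bernstein's inequality to the set of all heavy channels. Then $E=\sum_ie_i$ satisfies
$$|E|\lesssim(1+m)\sqrt{\ell/N}=\tilde O(n/\sqrt N).\tag{6}$$

**Step 2: The effect of cutting.** Let $D_j$ be the change in the estimated load of user $j$ from $\hat P$ to $Q$. Each cut overshoots by at most one light weight, so $|D_j|\lesssim\sigma$. Also $\sum_jD_j=0$.

Only users holding a light channel in $\hat P$ are affected. By (1), their estimated failure probabilities are $\hat z+O(\sigma)$. Hence
$$C(Q;\hat p)-C(\hat P;\hat p)=-\hat z\sum_jD_j+O(n\sigma^2)=\tilde O(n\beta).\tag{7}$$

Entries of $p$ and $\hat p$ are at most $N/(N+1)$, so each weight is at most $2\ln(N+1)$ times the corresponding entry. Both total weights are therefore $\tilde O(n)$. Lemma 1 gives $p(S)=\tilde O(1)$ for lists of $P^*$, and $\hat p(S)=\tilde O(1)$ for lists of $\hat P$.

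Cutting changes the weight of each light part by $O(\sigma)$, so lists of $Q$ also have $\hat p(S)=\tilde O(1)$. Their light parts are intervals. By (5) and $p_i\asymp\hat p_i$ for heavy channels, they have $p(S)=\tilde O(1)$. This proves the first claim.

**Step 3: Linearization.** Let $S$ be a list of $P^*$ or $Q$, with heavy part $H$ and light part $J$. Write its failure probability as $e^{-u}\prod_{i\in H}(1-y_i)$, where $u$ is the load of $J$. All second derivatives in $(u,(y_i)_{i\in H})$ have absolute value at most $1$. The Taylor remainder between $p$ and $\hat p$, in either direction, is thus at most
$$\tfrac12\Big(|e(J)|+\sum_{i\in H}|e_i|\Big)^2.$$
Steps 1 and 2 give
$$|e(J)|=\tilde O(N^{-1/2}),\qquad\sum_{i\in H}|e_i|\lesssim p(H)\sqrt{\frac{\ell}{\tau N}}=\tilde O(N^{-1/3}),\qquad\sum_{i\in H}p_i|e_i|=\tilde O(\sqrt{\varepsilon/N}).$$
If $H\ne\emptyset$, then $\varepsilon\ge\tau/2$, so $N^{-2/3}\lesssim\sqrt{\varepsilon/N}\lesssim\varepsilon^2$. In all cases, therefore, the remainder is $\tilde O(\beta)$ and
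$$\sigma|e(J)|+\sum_{i\in H}p_i|e_i|=\tilde O(\beta).\tag{8}$$

Now consider the negatives of the first derivatives for $P^*$ at $p$. For heavy $i$, this is $g_i=F/(1-p_i)=F+p_ig_i$, which lies in $[z,z+p_i]$ by (1). For $u$ it is $F$, which equals $z+O(\sigma)$ whenever $J\ne\emptyset$.

Likewise, for $\hat P$ at $\hat p$ these quantities are $\hat z+O(p_i)$ and $\hat z+O(\sigma)$. The same estimates hold for $Q$. Indeed, cutting multiplies the derivatives by $1+O(\sigma)$, we have $\sigma\lesssim p_i$ for heavy $i$, and no new user receives light channels.

Expand $P^*$ at $p$ and $Q$ at $\hat p$. By (7) and (8), with errors bounded in absolute value,
$$C(P^*;\hat p)=\Phi(p)-zE+\tilde O(n\beta),\tag{9}$$
$$C(Q;p)=C(\hat P;\hat p)+\hat zE+\tilde O(n\beta).\tag{10}$$

**Step 4: Cancellation.** Since $C(\hat P;\hat p)=\Phi(\hat p)\le C(P^*;\hat p)$,
$$C(Q;p)-\Phi(p)\le(\hat z-z)E+\tilde O(n\beta).\tag{11}$$
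Using also $\Phi(p)\le C(Q;p)$ and $\beta\le2/\sqrt N$, equations (6), (9) and (10) give $|\Phi(p)-\Phi(\hat p)|=\tilde O(n/\sqrt N)$. By (1) and (4),
$$|z-\Phi(p)/n|\le\varepsilon,\qquad|\hat z-\Phi(\hat p)/n|\lesssim\varepsilon+\ell/N.$$
Thus $|\hat z-z|=\tilde O(\varepsilon+N^{-1/2})$. The first term on the right of (11) is then $\tilde O(n\varepsilon/\sqrt N+n/N)$. Finally,
$$\varepsilon/\sqrt N\le\min\{\varepsilon^2+1/N,\sqrt{\varepsilon/N}\}\le\beta.\qquad∎$$

*Approximate oracles.* Steps 1–3 use only that $\hat P$ is balanced. If its reward under $\hat p$ is at least $\alpha$ times the optimum, then (6), (9) and (10) give
$$n-C(Q;\mu)\ge\alpha(n-\Phi(\mu))-\tilde O(n/\sqrt N).$$
Using this bound in the next two proofs, with $\varepsilon=1$, gives the claim in Section IV-C.

### D. Proof of Lemma 3

Let $m=\sum_i\mu_i$. W.h.p., the test in epoch $0$ keeps the random partition if $m>4n\ell$ and does not keep it if $m<n\ell$. When $m\ge n\ell$, (3) and Markov's inequality show that this partition has cost at most $1/T$ w.h.p. Hence (i) holds if the test keeps it.

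Otherwise $m\le4n\ell$. W.h.p., every list played has $\mu(S)=\tilde O(1)$, by Bernstein's inequality in epoch $0$ and by Lemma 2 afterwards. Lemma 2 applies because a completed epoch $s-1$ has $N_s=2N_{s-1}\le T$.

Consider a round of epoch $s$ after which a given user has not yet completed $2N_s$ cycles. In that round, the user either sensed its whole list or stopped at a success among the first $2N_s$ samples of one of its channels. The first alternative occurs at most $2N_s$ times. W.h.p., the second occurs $O(N_s\mu(S)+\ell)$ times. So the epoch lasts $\tilde O(N_s)$ rounds, which proves the sensing claim.

Epoch $0$ has excess cost $\tilde O(n)$. Each of the $O(\ell)$ later epochs has excess cost
$$\tilde O(nN_s\beta_{N_{s-1}})=\tilde O\big(n+n\min\{\varepsilon^2T,\sqrt{\varepsilon T}\}\big).\qquad∎$$

### E. Proof of Lemma 4

**Case $T\le L/n$ or $K=L$.** Restrict an optimal allocation to the $K$ sampled channels. A user's first available channel survives with probability $K/L$. Sampling therefore raises the optimal cost by at most $n(1-K/L)$ in expectation. Over $T$ rounds, this is the second term of $\mathcal R$.

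If $T>1/\varepsilon$, Lemma 3 bounds the remaining regret by $\tilde O(n\psi_\varepsilon(T))$.

If $T\le1/\varepsilon$, we show that a random partition has expected excess cost $O(n\varepsilon)$. This is trivial for $\varepsilon>1/2$. Otherwise each weight is at most $(1+\varepsilon)\mu_i$. Let $nx$ be the total availability of the sampled channels. By Jensen's inequality, their optimal cost is at least $ne^{-(1+\varepsilon)x}$. By (3), the excess is at most $n\varepsilon xe^{-x}\le n\varepsilon$.

**Case $T>L/n$ and $K<L$.** Here $T>1/\varepsilon$. Also $L<nT$, so w.h.p. (2) holds for every channel and phase.

Fix a set $B^*$ of $K$ best channels, and let $\mu_{(K)}$ be the smallest availability in it. By monotonicity, some optimal allocation uses $B^*$. If $B^*\subseteq A$, then $|\theta-\sqrt{\mu_{(K)}}|\le\rho_s$. Deleted channels then have $\mu_i<\mu_{(K)}$, and safe channels have $\mu_i>\mu_{(K)}$. All other channels satisfy $|\sqrt{\mu_i}-\sqrt{\mu_{(K)}}|\le4\rho_s$. By induction, throughout phase $s$,
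$$A^+\subsetneq B^*\subseteq A,\qquad|\sqrt{\mu_i}-\sqrt{\mu_{(K)}}|\lesssim\sqrt{\ell/U_s}\quad(i\in A\setminus A^+).\tag{12}$$
For $s=0$ this is trivial, since $U_0=\ell$.

Fix a phase. Let $\nu$ be the vector of virtual availabilities, and put $d_s=|A|-K$. By multilinearity, a virtual allocation $P$ has expected real cost $C(P;\nu)$. If Lemma 3(i) holds, the phase adds at most $1$ to the regret. Otherwise its excess over $\Phi(\nu)$ is $\tilde O(n\psi_\varepsilon(T))$, and it remains to account for $\Phi(\nu)-\Phi(\mu)$.

Since $\sum_i\nu_i\le4n\ell$, the worst active channel has availability at most $4n\ell/K$. This channel is not safe. By (12), any two availabilities in $A\setminus A^+$ differ by at most
$$\omega=\tilde O\Big(\sqrt{n/(KU_s)}+1/U_s\Big).$$

At most $d_s$ groups have several members, and at most $d_s$ are singletons outside $B^*$. Thus all but $\min\{k,2d_s\}$ groups are singletons from $B^*$. Match the exceptional groups to the remaining members of $B^*$, none of which is safe. The Lipschitz property gives
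$$\Phi(\nu)-\Phi(\mu)\le\min\{k,2d_s\}\,\omega.$$

Every group has size at most $g=1+\lceil d_s/k\rceil$. W.h.p., its first $8gU_s$ samples include each member at least $U_s$ times. By Lemma 3(ii), the phase lasts $\tilde O(gU_s)$ rounds. Since $g\min\{k,2d_s\}\le5d_s$, the selection loss of the phase is
$$\tilde O\big(d_s\sqrt{nU_s/K}+d_s\big).\tag{13}$$

Put $d=L-K$. For $s=0$, (13) is $\tilde O(d)$. For $s\ge1$, the previous phase was completed, so $(K+d_s)U_s/2\le KT$. Since $x/\sqrt{K+x}$ is increasing, (13) is $\tilde O(d\sqrt{nT/L}+d)$. Finally,
$$d\le d\sqrt{nT/L}=(1-K/L)\sqrt{nLT}.$$
Summing over the $O(\ell)$ phases completes the proof. ∎

### F. Proof of Lemma 5

We bound the average regret under three priors.

For (a) and (b), put $a=\varepsilon/2$ and $k=\lfloor1/\varepsilon\rfloor$, so that $ak\in[1/4,1/2]$. We use $M\le K$ designated channels of weight at most $\varepsilon$ and give all others availability zero. We reveal every channel after every round. We may then assume that the learner allocates exactly the designated channels, since adding a channel never raises the cost.

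**(a)** Let $M=nk+\lfloor n/2\rfloor$. Channel $i$ has weight $a+\eta\xi_i$, where the $\xi_i$ are independent uniform signs and
$$\eta=c\min\{a^2,\sqrt{a/T}\}$$
for a small constant $c$. Let $h$ be the affine function that agrees with $e^{-ax}$ at $x=k$ and $x=k+1$. Put $C_0=\lceil n/2\rceil h(k)+\lfloor n/2\rfloor h(k+1)$.

*The optimum.* Pair up the users. Give each pair of users $k$ fixed pairs of channels and one spare channel. The first user takes the better channel of each pair, and the second takes the rest. Their sums of signs have means $k/2$ and $-k/2$. An unpaired user takes $k$ fixed channels. Taylor expansion gives
$$\mathbb E\Phi\le C_0-\lfloor n/2\rfloor\frac{\eta k}2e^{-ak}(1-e^{-a})+O(n\eta^2k^2)\le C_0-c_1n\eta$$
for an absolute $c_1>0$ and all small $c$, because $\eta k^2\le c$.

*The learner.* Fix a round, and let $b_i$ be the posterior mean of $\xi_i$. Then $\mathbb Eb_i=0$, and $\mathbb E|b_i|$ is the total variation distance between the two possible laws of channel $i$'s samples. One sample has KL divergence $O(\eta^2/a)$, so Pinsker's inequality gives $\mathbb E|b_i|\lesssim c$.

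Put $G(x)=e^{-ax}-h(x)$. A list $S$ of size $x$ has conditional expected cost at least
$$e^{-ax}(1-\eta b(S))=h(x)-\eta e^{-ak}b(S)+\Big[G(x)-\eta(e^{-ax}-e^{-ak})b(S)\Big].$$
For $x\in\{k,k+1\}$, the bracket is at least $-\eta a\sum_{i\in S}|b_i|$.

For other integers $x\ge0$, the bracket is nonnegative when $c$ is small. Indeed, $G$ is convex, vanishes at $k$ and $k+1$, and is $\gtrsim a^2$ at $k-1$ and $k+2$. Hence $G(x)\gtrsim a^2|x-k|$. On the other hand, $|b(S)|\le x$, $\eta\le ca^2$, and
$$x|e^{-ax}-e^{-ak}|\le(ak+1)|x-k|.$$

Now sum over the lists. The terms $h(x)$ add up to $C_0$, and $\sum_ib_i$ has mean zero. The learner's expected cost is therefore at least $C_0-O(c\eta aM)=C_0-O(cn\eta)$. For small $c$, each round has regret $\gtrsim n\eta$. This proves (a).

**(b)** If $\varepsilon$ exceeds a small absolute constant, (a) implies (b). Otherwise take $M=nk$ channels with independent weights uniform on $\{a,2a\}$. Let $\bar W\in[ak,2ak]$ be the average load, and let $u_j$ be the load of list $j$ minus $\bar W$. The cost equals
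$$ne^{-\bar W}+\sum_jB_j,\qquad B_j=e^{-\bar W}(e^{-u_j}-1+u_j).$$
Since $u_j\ge-1$, we have $\min\{u_j^2,1\}\lesssim B_j\lesssim u_j^2$. By Lemma 1, the optimum has $\sum_jB_j\lesssim n\varepsilon^2$.

Suppose that $t\le1/(16\varepsilon)$ rounds have passed. Call a channel *silent* if it has never been available. The weights are independent under the posterior. A silent channel has posterior odds $e^{-at}\in[1/2,1]$, so its weight has posterior variance $\gtrsim a^2$. Each of the learner's lists is of one of three kinds.

- Its size is below $k/4$ or above $4k$. Then $|u_j|\ge1/8$, so $B_j\gtrsim1$.
- Its size lies in $[k/4,4k]$ and it has at least $k/8$ silent channels. Then $|u_j|\le4$, and the posterior variance of $u_j$ is $\gtrsim(1-1/n)^2ka^2\gtrsim\varepsilon$. So $B_j$ has posterior mean $\gtrsim\varepsilon$.
- It has more than $k/8$ channels that are not silent.

The expected number of channels that are not silent is at most $nk\varepsilon t\le nk/16$. Thus at most $n/2$ lists are of the third kind in expectation. The next round has regret $\Omega(n\varepsilon)-O(n\varepsilon^2)\gtrsim n\varepsilon$. Summing over these rounds proves (b).

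**(c)** Assume $K<L$. We reveal every selected channel, and we may assume that exactly $K$ are selected. Put
$$s=\min\{K,L-K\},\qquad q=s/L\le1/2,\qquad a=n/K,\qquad\eta=c\min\{a,\sqrt{aL/(KT)}\}.$$
Each channel is either *good*, with weight $a+\eta$, or *bad*, with weight $a$. Both weights are at most $2a\le\varepsilon$.

An optimal partition of any $K$ such channels has loads at most $3$, by Lemma 1. Replacing a bad channel by a good one therefore lowers its cost by $\gtrsim\eta$. Hence the regret of a round is $\gtrsim\eta$ times the number of good channels by which the selection falls short of the best selection.

Make each channel *special* independently with probability $q$. If $s=K$, the special channels are the good ones, and we call the selected channels *marked*. Otherwise the special channels are the bad ones, and the unselected channels are marked. In both cases $s$ channels are marked, and the shortfall is
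$$\min\{s,\#\text{special}\}-\#(\text{special and marked}).\tag{14}$$

The first term has mean at least $(1-1/e)s$. To see this, throw the channels independently and uniformly into $s$ boxes. Each box contains a special channel with probability $1-(1-1/L)^L\ge1-1/e$.

Let $v_i$ be the total variation distance between the laws of the history given that $i$ is not special and given that it is. Let $T_i$ count the selections of $i$. Convexity of KL divergence, the chain rule and Pinsker's inequality give
$$v_i^2\lesssim\frac{\eta^2}a\,\mathbb E[T_i\mid i\text{ not special}]\le\frac{2\eta^2}a\,\mathbb ET_i.$$
Since $\sum_iT_i=KT$, Cauchy–Schwarz gives $\sum_iv_i\lesssim cL$. The second term of (14) therefore has mean at most
$$q\sum_i\big(\Pr[i\text{ marked}]+v_i\big)\le s/2+O(cs).$$

For small $c$, the expected shortfall is $\gtrsim s$ in every round. The regret is thus
$$\gtrsim Ts\eta\asymp\frac sK\min\{nT,\sqrt{nLT}\},$$
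and $s/K\ge1-K/L$. ∎

### G. Proof of Theorem 2

Take six channels of weights $13,9,9,6,6,6$ and $L-6$ channels of availability zero. Let $T_{t,i}$ count the observations of channel $i$ before round $t$. VA-CUCB passes to its oracle the indices
$$\min\Big\{1,\ \hat\mu_i+\sqrt{6\hat V_i\ln t/T_{t,i}}+9\ln t/T_{t,i}\Big\},$$
where $\hat\mu_i$ and $\hat V_i$ are the empirical mean and variance. Put $T=\lceil C_1L\ln L\rceil$ for a large constant $C_1$. Below, $o(1)$ refers to $L\to\infty$.

In each round, every channel is sensed with conditional probability at least $e^{-49}$. By the Azuma–Hoeffding inequality and a union bound, with probability $1-o(1)$ the following hold for all $L\le t\le T$:

- Every $T_{t,i}$ lies in $[c_2t,t]$, for an absolute $c_2>0$.
- The indices of the six real channels have weights within $o(1)$ of the true weights.

On this event, the index of each zero channel has weight $o(1)$, and these weights add up to
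$$Z_t=(1+o(1))\sum_{i:\mu_i=0}\frac{9\ln t}{T_{t,i}}\asymp\frac{L\ln t}t.$$
For large $C_1$, the last round $t_0\le T$ with $Z_{t_0}>7$ satisfies $L\ln L\lesssim t_0\le T/2$. During the next $\kappa t_0$ rounds, each count grows by a factor of at most $1+\kappa/c_2$. For a small constant $\kappa$, we therefore have $Z_t\in[6,7]$ in all these rounds.

In such a round, the average load under the indices lies in $[55/3,56/3]$, up to $o(1)$. The split $\{13\},\{9,9\},\{6,6,6\}$ can be completed with zero channels so that the index loads are equal up to $o(1)$. Every other split of the six channels has a load of at least $19$. By strict convexity of $e^{-x}$, the oracle must choose the first split.

That split has true cost above $e^{-13}$. The split $\{13,6\},\{9,6\},\{9,6\}$ has true cost below $3e^{-15}<e^{-13}$. Thus $\Omega(T)$ rounds each incur constant regret. ∎
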